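# The Price of Product Kernels in Multi-Task Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task contextual bandit algorithms share data between arms through the product of a task similarity kernel and a context kernel. We determine how far their regret guarantees can be improved by kernels of other forms. With $N$ arms, the largest possible improvement of the standard regret bound is a factor $N$ over product kernels and $\sqrt N$ over sums of products, up to logarithms. When the number of arms grows with the horizon, the regret exponent itself changes. For arms that rotate a $d$-dimensional context before a common Matérn function is applied, we find the optimal exponent for products, stationary sums of products and general kernels, and for arbitrary sums of products when $d=2$ or $d\ge6$. Every well-specified product kernel can incur linear regret where $T^{7/10+o(1)}$ is attainable. For $d\ge3$, whenever sums of products permit sublinear regret, stationary task kernels are suboptimal. For $d\ge6$ we construct an optimal sum from Coppersmith's rectangular matrix multiplication algorithm.

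## 1 Introduction

In a contextual bandit problem, an agent repeatedly sees a context for each of $N$ arms, plays one arm, and observes its reward. Deshmukh, Dogan and Scott [1] regard the arms as related tasks. Each arm has a descriptor $z$, and the mean reward $f(z,x)$ lies in the reproducing kernel Hilbert space (RKHS) of

$$\tilde k\big((z,x),(z',x')\big)=k_{\mathcal Z}(z,z')\,k_{\mathcal X}(x,x'). \tag{1}$$

They bound the regret by a log-determinant of $\tilde k$ and show how task similarity can reduce it. They also suggest studying kernels that are not products. We ask how much such kernels can gain.

We identify arms with their descriptors, which form a set $Z$ of size $N$.

> **Problem 1 (Contextual bandits).** Contexts $x_{a,t}\in\mathcal X$ are fixed in advance. Rewards $r_{a,t}\in[0,1]$ are independent, with means $f(a,x_{a,t})$. For $t=1,\dots,T$:
> - Observe $x_{a,t}$ for every $a\in Z$.
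> - Play an arm $a_t$ and observe $r_{a_t,t}$.

The regret is $R(T)=\mathbb E\sum_t[\max_a f(a,x_{a,t})-f(a_t,x_{a_t,t})]$. Let $R_T^*(\tilde k,Z)$ be the minimax regret over instances with $\|f\|_{\tilde k}\le1$. Any other norm bound can be absorbed into the kernel.

Suppose $f$ is known to lie in the unit ball of some kernel $\Gamma$. To apply [1], one must choose a product kernel whose unit ball contains that ball. We study the best such choice, and compare it with the best choice from larger classes of kernels.

We first find the largest possible gain for a given number of arms. We then treat the family $f(z,x)=h(zx)$, where $z$ is a known orthogonal $d\times d$ matrix and $h$ has Sobolev smoothness $s>d/2$. This family is suggested by the synthetic experiment of [1], in which an article acts on a user's features by a planar rotation. With polynomially many arms, the best guarantee is $T^{(1+\min(q,1))/2+o(1)}$, where $q$ is given in Table 1.

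| Kernel class | $q$ | Regret for $d=6$, $s=15/2$ |
|---|---|---|
| Product | $(3d-3)/(2s)$ | $T$ |
| Stationary sum of products | $(2d-2)/(2s)$ | $T^{5/6}$ |
| Sum of products | $(2d-3)/(2s-1)$ | $T^{23/28}$ |
| General | $d/(2s)$ | $T^{7/10}$ |

*Table 1. All four lower bounds hold for $d\ge2$. The third is matched for $d\ge6$, and the others for every $d\ge2$. The last row is the known Matérn rate.*

Section 2 reviews earlier work, and Section 3 defines the algorithm and the kernel classes. Section 4 states and interprets the results, and Section 5 lists what remains open. Proofs are in the appendices.

## 2 Related Work

Products and sums of products are the standard multi-task kernels, also called the intrinsic and linear models of coregionalization [2]. Krause and Ong [3] and Deshmukh et al. [1] bound the information gain of a product. Chowdhury and Gopalan [4] bound that of a sum of products, and Sessa et al. [5] sharpen the confidence intervals for a family of products.

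For a given kernel, regret $\tilde O(\sqrt{T\gamma_T})$ in terms of the information gain $\gamma_T$ is due to Valko et al. [6], following Auer [7]. Scarlett et al. [8] prove the Matérn lower bound, and Janz et al. [9] find the exact order of the Matérn information gain. Ma and Scarlett [10] prove a lower bound $\tilde\Omega(\sqrt{T\gamma_T})$ for every nonconstant continuous kernel on a compact Euclidean domain. We borrow their optimal design construction in Appendix E.3. These results take the kernel as given. To our knowledge, the optimum over all products or all sums of products containing a given reward class has not been determined before.

Our tools come from two other areas. Up to normalization, sums of products are the separable states of quantum information theory. We use the reduction criterion [11] and the Nielsen–Kempe majorization theorem [12]. The latter follows from the Bapat–Sunder inequality [13], which [1] also uses. The link between product vectors and bilinear algorithms is classical [14, 15], as is the passage from group actions to matrix products [16]. We use the algorithms of Strassen [17] and Coppersmith [18] as black boxes.

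## 3 Multi-Task Kernels

All kernels are real and positive semidefinite (PSD). We write $\Gamma\preceq\tilde k$, and say that $\tilde k$ *covers* $\Gamma$, if $\tilde k-\Gamma$ is PSD. This holds exactly when the unit ball of $\tilde k$ contains that of $\Gamma$ [20]. Define

$$\gamma_T(\tilde k)=\sup\log\det(I+\tilde K_T),$$

where $\tilde K_T$ ranges over Gram matrices of $T$ points, with repetitions allowed. Throughout, $T\ge2$.

### 3.1 Upper Confidence Bound

We use the algorithm analyzed in [1], with regularization parameter 1. Let $\phi$ be the feature map of $\tilde k$, and put $\phi_{a,t}=\phi(a,x_{a,t})$. For a set $\Psi$ of past rounds, let

$$V=I+\sum_{\tau\in\Psi}\phi_{a_\tau,\tau}\phi_{a_\tau,\tau}^\top,\qquad \hat f_a=\phi_{a,t}^\top V^{-1}\sum_{\tau\in\Psi}r_{a_\tau,\tau}\phi_{a_\tau,\tau},\qquad \sigma_a^2=\phi_{a,t}^\top V^{-1}\phi_{a,t}.$$

Set $Q=\lceil\log_2T\rceil$, $\beta=1+\sqrt{\log(2NT^2Q)/2}$ and $w_a=\beta\sigma_a$.

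> **Algorithm 1 (SupKMTL-UCB [1]).** Start with empty sets $\Psi^1,\dots,\Psi^Q$. In round $t$, make all arms active. For $j=1,2,\dots$, until an arm is played, compute $\hat f_a$ and $w_a$ from $\Psi^j$, and:
> 1. If every active arm has $w_a\le T^{-1/2}$, play the active arm with the largest index $\hat f_a+w_a$.
> 2. Otherwise, if some active arm has $w_a>2^{-j}$, play the first such arm and add $t$ to $\Psi^j$.
> 3. Otherwise, keep only the active arms whose index is within $2^{1-j}$ of the largest.

**Lemma 1.** *Suppose $\|f\|_{\tilde k}\le1$.*

*(a) Algorithm 1 satisfies $R(T)\le1+2\sqrt T+8\beta\sqrt{2QT\gamma_T(\tilde k)}$.*

*(b) Suppose the contexts do not change with $t$. With probability at least $1-1/T$, an arm with gap at least $\Delta>2/\sqrt T$ is played at most $171\beta^2/\Delta^2$ times.*

Part (a) is the bound of [1] without its dependence on the diagonal of $\tilde k$. We need this form because one of our kernels has a large diagonal.

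### 3.2 Choice of Kernel

We consider four classes.

1. **Product:** kernels of the form (1). On $N$ arms, $k_{\mathcal Z}$ may be any PSD $N\times N$ matrix.
2. **Stationary sum:** when descriptors lie in the orthogonal group $O(d)$, sums of products on $O(d)\times\mathcal X$ in which each task kernel is a continuous function of $z^{-1}z'$. A Gaussian kernel in $\|z-z'\|_F$ is such a task kernel.
3. **Sum:** arbitrary sums of products.
4. **General:** all kernels.

Sums may be finite or pointwise convergent series. In every class, the context kernels are unrestricted and the choice may depend on $T$.

### 3.3 Rotated Tasks

Let $\mathcal X$ be the closed unit ball of $\mathbb R^d$, with $d\ge2$. Let $k$ be a Matérn kernel with $k(x,x)=1$. Its spectral density is comparable to $(1+\|\xi\|^2)^{-s}$ for some $s>d/2$. For descriptors in $O(d)$, define

$$\Gamma_{\rm rot}\big((z,x),(z',x')\big)=k(zx,z'x').$$

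The unit ball of this kernel is $\mathcal F=\{(z,x)\mapsto h(zx):\|h\|_k\le1\}$. Constants $c,C>0$ may change from line to line. They depend only on $d$ and $k$, and on $\varepsilon$ in the upper bounds.

## 4 Theoretical Analysis

### 4.1 A Given Number of Arms

**Theorem 1.** *(a) Let $\mathcal X$ be any set, and let $\Gamma$ be a kernel on $[N]\times\mathcal X$ with diagonal at most 1. Put*

$$B=(\gamma_T(\Gamma)+1)\big(6+\log(1+N^2T)\big).$$

*Then $\Gamma$ is covered by a sum kernel with $\gamma_T\le NB$, and by a product kernel with $\gamma_T\le N^2B$.*

*(b) Let $N$ be a power of two and $r\ge1$. There is a kernel $\Gamma$ on $N$ arms, with rank $r$ and unit diagonal, for which the following holds when $T\ge(128N^2r)^2$. Every covering sum kernel has $\gamma_T\ge N\gamma_T(\Gamma)/32$, and every covering product kernel has $\gamma_T\ge N^2\gamma_T(\Gamma)/128$.*

Thus general kernels can improve the bound $\sqrt{T\gamma_T}$ by a factor $N$ over products, and by no more, up to logarithms. To change the exponent of this bound, the number of arms must grow polynomially with $T$.

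### 4.2 Analysis of Rotated Tasks

**Theorem 2.** *Fix a class, let $q$ be its exponent in Table 1, and let $T\ge C$.*

*(a) For the product, sum and general classes, there is a set $Z\subset O(d)$ of at most $T^5$ arms such that every kernel $\tilde k$ of the class that covers $\Gamma_{\rm rot}$ on $Z\times\mathcal X$ satisfies*

$$R_T^*(\tilde k,Z)\ge c\,T^{(1+\min(q,1))/2}. \tag{2}$$

*(b) For every stationary sum that covers $\Gamma_{\rm rot}$ on $O(d)\times\mathcal X$, inequality (2) holds for some set of at most $T^5$ arms.*

*(c) In both cases, Algorithm 1 run with $\tilde k$ has regret at least the right side of (2) on an instance with $f\in\mathcal F$.*

In part (a), the similarity matrices may be tuned to the arms. Part (c) shows that the algorithm incurs this regret within the original reward class.

For the upper bounds, recall that a bilinear algorithm with $R$ multiplications is an identity $AB=\sum_{i=1}^Ru_i(A)v_i(B)W_i$, with real linear forms $u_i,v_i$ and fixed matrices $W_i$. For $d\ge3$, consider multiplying a $b^{d-2}\times b^{d-2}$ matrix by a $b^{d-2}\times b$ matrix. Let $\delta_d\ge0$ be the infimum of those $\delta$ for which $b^{2d-4+\delta}$ multiplications suffice for some integer $b\ge2$.

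Splitting the matrices into $b\times b$ blocks gives $\delta_d\le\omega-2$, where $\omega<3$ is the matrix multiplication exponent [17]. Coppersmith [18] proved that an $n\times n^{0.294}$ by $n^{0.294}\times n$ product needs only $n^{2+o(1)}$ multiplications; see [19] for a stronger result over any field. The number of multiplications is invariant under permuting the three dimensions [14]. Hence $\delta_d=0$ for $d\ge6$.

**Theorem 3.** *Let $\varepsilon>0$.*

*(a) For the product, stationary sum and general classes, suppose $q<1$. Then some kernel of the class covers $\Gamma_{\rm rot}$ on $O(d)\times\mathcal X$ and has $\gamma_T\le CT^{q+\varepsilon}$ for all $T$.*

*(b) Suppose $d\ge3$ and $s>d-1$. For each $T$, some sum kernel covers $\Gamma_{\rm rot}$ on $O(d)\times\mathcal X$ and has*

$$\gamma_T\le C\,T^{\frac{2d-3+\delta_d}{2s-1+\delta_d}+\varepsilon}.$$

Theorems 2 and 3, Lemma 1 and the trivial bound $R(T)\le T$ give the following.

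**Corollary 1.** *The regret exponents of Table 1 are exact for the product, stationary sum and general classes when $d\ge2$, and for the sum class when $d\ge6$. When $d=2$, sums attain the general exponent. When $d\in\{3,4,5\}$, a lower bound for sums with a larger exponent than (2) would imply $\omega>2$.*

### 4.3 Interpretation of the Exponents

At frequency $L$, rotating a context amounts to about $L$ matrix products. Each multiplies an $L^{d-2}\times L^{d-2}$ matrix that depends on the arm by an $L^{d-2}\times L$ matrix that depends on the context. The four classes pay for different parts of this computation.

- A general kernel pays for the $L^d$ outputs.
- A product kernel pays for all $L^{2d-3}\cdot L^d$ pairs of inputs.
- A stationary sum pays for the $L^{2d-2}$ multiplications of the schoolbook algorithm.
- An arbitrary sum can use any bilinear algorithm, and pays only logarithmically for the size of its coefficients.

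The exponent in Theorem 3(b) increases with $\delta_d$, and would equal the stationary exponent at $\delta_d=1$. So for $d\ge3$ and $s>d-1$, Strassen's algorithm already beats every stationary sum by a power of $T$. This happens even though $\mathcal F$ is invariant under a common rotation of all arms.

### 4.4 Comparison with KMTL-UCB

Theorems 2 and 3 of [1] show that its bound improves when the similarity matrix has low rank or a large common correlation, with the norm bound held fixed. Such matrices also exclude reward functions. Our lower bounds optimize over both effects.

The kernel $\Gamma_{\rm rot}$ corresponds to transforming each context by its arm and then pooling the data. Theorem 2 shows that no similarity matrix can replace this step. For $s\le(3d-3)/2$, every covering product kernel leads to linear regret.

## 5 Conclusions and future work

We have found the worst-case cost of the product form for a given number of arms, and its effect on the regret exponent for rotated tasks. We have not determined the exponent for sums when $d\in\{3,4,5\}$ and $s>d-1$. Our optimal sum depends on $T$, and we do not know whether a single kernel attains the same exponent at every horizon. Finally, our lower bounds use arm-specific contexts and covering kernels, as in the analysis of [1]. They do not address shared contexts or deliberately misspecified kernels.

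## Appendix A. Proof of Lemma 1

Membership in $\Psi^j$, and the arms played in its rounds, depend only on the contexts and on rewards stored at lower levels. The rewards stored in $\Psi^j$ are therefore conditionally independent with the correct means [7, 1].

The noise in $\hat f_a$ has a coefficient vector of norm at most $\sigma_a$, and the bias is at most $\sigma_a$ [1, Appendix B]. By Hoeffding's inequality and a union bound over $NTQ$ estimates, all estimates are within $w_a$ of their targets with probability at least $1-1/T$.

On this event, step 3 never removes a best arm, and its survivors have gap at most $2^{2-j}$. So an arm played in step 2 at level $j$ has gap at most $2^{3-j}$. An arm played in step 1 has gap at most $2/\sqrt T$.

(a) The terms $\log(1+\sigma_{a_t}^2)$ for $t\in\Psi^j$ sum to a log-determinant, which is at most $\gamma_T$. Each term is at least $4^{-j}/(2\beta^2)$, so $|\Psi^j|\le2\beta^24^j\gamma_T$. Consequently

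$$\sum_j2^{3-j}|\Psi^j|\le8\beta\sqrt{2\gamma_T}\sum_j\sqrt{|\Psi^j|}\le8\beta\sqrt{2QT\gamma_T}.$$

Step 1 contributes at most $2\sqrt T$, and the failure event at most 1.

(b) An arm that already occurs $n\ge1$ times in $\Psi^j$ has $\sigma_a^2\le1/n$. It therefore enters $\Psi^j$ at most $2\beta^24^j$ times. Sum this over the levels with $2^j\le8/\Delta$. ∎

## Appendix B. Spectra of Sums of Products

Let $\lambda_1(S)\ge\lambda_2(S)\ge\cdots$ be the eigenvalues of a PSD matrix $S$, and let $t_j(S)=\sum_{i>j}\lambda_i(S)$. Call $S$ *$(n,\eta)$-spread* if $t_j(S)\ge(n-j)\eta$ for all integers $j\ge0$. This holds, for example, if at least $n$ eigenvalues are at least $\eta$.

Let $H_1,H_2$ be Euclidean spaces of dimensions $D_1,D_2$. Call a random unit vector $\psi\in H_1\otimes H_2$ *flat* if the two partial traces of $\mathbb E\psi\psi^\top$ are $I/D_1$ and $I/D_2$.

**Lemma 2.** *Let $\psi$ be flat. Suppose $A,B\succeq0$ and $A\otimes B\succeq\theta\psi\psi^\top$ for every value of $\psi$. Then*

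$$\lambda_{\lceil D_1/4\rceil}(A)\,\lambda_{\lceil D_2/4\rceil}(B)\ge\theta/2.$$

*In particular, $A\otimes B$ is $(D_1D_2/16,\theta/2)$-spread.*

*Proof.* Call the two eigenvalues $a$ and $b$. Let $P_1$ project onto the eigenvectors of $A$ with index at least $\lceil D_1/4\rceil$, and define $P_2$ likewise for $B$. We have

$$I-P_1\otimes P_2\preceq(I-P_1)\otimes I+I\otimes(I-P_2).$$

By flatness, $v=(P_1\otimes P_2)\psi$ satisfies $\mathbb E\|v\|^2\ge1/2$. Choose a value with $\|v\|^2\ge1/2$. Then $ab\|v\|^2\ge v^\top(A\otimes B)v\ge\theta\|v\|^4$. ∎

Call $S$ *separable* if $S=\sum_iA_i\otimes B_i$ with $A_i,B_i\succeq0$. Its partial trace over $H_2$ is $S_1=\sum_i\operatorname{tr}(B_i)A_i$.

**Lemma 3.** *Let $S$ be separable.*

*(a) $t_j(S)\ge t_j(S_1)$ for every $j$.*

*(b) If $S\succeq\theta\psi\psi^\top$ for every value of a flat $\psi$, then $S_1$ is $(D_1/4,\theta/2)$-spread.*

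*The same statements hold with the two factors exchanged.*

*Proof.* The separable matrices of trace one form the convex hull of a compact set. So even if the original sum is infinite, $S$ is a finite sum $\sum_iu_iu_i^\top\otimes v_iv_i^\top$ with $\|v_i\|=1$.

Let $G_u,G_v$ be the Gram matrices of these vectors. The nonzero eigenvalues of $S$ are those of the Hadamard product $G_u\odot G_v$, and those of $S_1$ are those of $G_u$. Since $G_v$ is PSD with unit diagonal, the spectrum of $G_u\odot G_v$ is majorized by that of $G_u$ [13]. This proves (a).

Since $v_iv_i^\top\preceq I$, we have $S\preceq S_1\otimes I$. Lemma 2 with $B=I$ proves (b). ∎

The next lemma is Ismagilov's bound on widths [21].

**Lemma 4.** *Let $\zeta$ be a probability measure with finite support, or with compact support on which $\tilde k$ is continuous. Suppose a finite-dimensional compression of the integral operator of $\tilde k$ on $L^2(\zeta)$ is $(n,\eta)$-spread. Then for every subspace $U$ of dimension at most $n/2$, some point $y$ of the support has $\operatorname{dist}^2(\phi(y),U)\ge n\eta/2$.*

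*Proof.* The operator $\Sigma=\int\phi\phi^\top d\zeta$ has the same nonzero eigenvalues as the integral operator, and compression cannot increase any eigenvalue. By Ky Fan's principle,

$$\int\operatorname{dist}^2(\phi,U)\,d\zeta\ge t_{\dim U}(\Sigma)\ge n\eta/2.\qquad∎$$

We also use three elementary facts. First, if a feature map is a sum $\phi=\sum_{i=1}^R\phi_i$, then Cauchy–Schwarz gives

$$\langle\phi(y),\phi(y')\rangle\preceq R\sum_{i=1}^R\langle\phi_i(y),\phi_i(y')\rangle. \tag{3}$$

Second, suppose $k_1$ has rank at most $r$ and diagonal at most $B$, and $k_2$ has diagonal at most $\tau$. Since $\log\det(I+K_1+K_2)\le\log\det(I+K_1)+\operatorname{tr}K_2$,

$$\gamma_T(k_1+k_2)\le r\log(1+TB)+T\tau. \tag{4}$$

Third, suppose $r\le T$ and every subspace of dimension less than $r$ has squared distance at least $\tau$ from some feature vector. Greedy selection gives $r$ points with Gram determinant at least $\tau^r$. Repeating each point $\lfloor T/r\rfloor$ times gives

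$$\gamma_T\ge r\log(\tau\lfloor T/r\rfloor). \tag{5}$$

## Appendix C. Proof of Theorem 1

(a) Let $r=\lfloor\gamma_T(\Gamma)\rfloor+1$. Since $\gamma_T(\Gamma)\le T\log2$, we have $r\le T$. With $\tau=6r/T$, the conclusion of (5) is false. Hence some subspace of dimension less than $r$ is within squared distance $\tau$ of every feature vector. Projecting onto it splits $\Gamma$ into a kernel of rank at most $r$ and a kernel with diagonal at most $\tau$.

Put $\Gamma^a(x,x')=\Gamma((a,x),(a,x'))$. Splitting the feature map by arm and applying (3) gives

$$\Gamma\ \preceq\ N\,\mathbf 1_{a=a'}\,\Gamma^a(x,x')\ \preceq\ N\,\mathbf 1_{a=a'}\sum_{b=1}^N\Gamma^b(x,x').$$

The middle kernel is a sum of products, and the last is a product. They inherit splittings as in (4), with parameters $(Nr,N,N\tau)$ and $(N^2r,N^2,N^2\tau)$ respectively. This proves (a).

(b) Let $H$ be an $N\times N$ Hadamard matrix and let $\mathcal X=[N]\times[r]$. Let $\Gamma$ have the feature map $(a,(b,u))\mapsto H_{ab}e_u\in\mathbb R^r$. By (4), $\gamma_T(\Gamma)\le2r\log T$.

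Under the uniform measure, the integral operator of $\Gamma$ is $r^{-1}\sum_u\psi_u\psi_u^\top$, where $\psi_u=(H/N)\otimes e_u$ in orthonormal coordinates. For uniform $u$, the vector $\psi_u$ is flat. By Lemmas 2 and 3, the operator of a covering kernel is $(n,1/(2r))$-spread, with $n=N^2r/16$ for a product and $n=Nr/4$ for a sum.

By Lemma 4, we may apply (5) with $\lceil n/2\rceil$ points and $\tau=1/64$. For the stated $T$, this gives $\gamma_T\ge(n/4)\log T$, which proves (b). ∎

## Appendix D. Spherical Harmonics

The map $x\mapsto(2x,1-\|x\|^2)/(1+\|x\|^2)$ is a smooth chart that sends $\mathcal X$ onto the upper hemisphere of $S^d$. It commutes with $O(d)$, which acts on the first $d$ coordinates.

We pull back the usual orthonormal basis of spherical harmonics, taken with respect to the uniform probability measure [22, Chapter 1]. A basis element of degree $m$ is a harmonic polynomial of degree $\ell\le m$ in the first $d$ coordinates, times a Gegenbauer polynomial of degree $m-\ell$ in the last. Grouping these elements gives functions $Y_{m\ell}:\mathcal X\to\mathbb R^{n_\ell}$ with the following standard properties.

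1. The dimensions $n_\ell\asymp(1+\ell)^{d-2}$ are nondecreasing.
2. For all $x$, $\sum_{\ell\le m}\|Y_{m\ell}(x)\|^2=J_m$, where $J_m=\sum_{\ell\le m}n_\ell\asymp(1+m)^{d-1}$.
3. We have $Y_{m\ell}(zx)=\rho_\ell(z)Y_{m\ell}(x)$. The $\rho_\ell$ are inequivalent real orthogonal representations of $O(d)$ that are irreducible over $\mathbb C$. Hence the functions $\sqrt{n_\ell}\,\rho_\ell(z)_{ij}$ are orthonormal under Haar measure.
4. When $m-\ell$ is even, the entries of $Y_{m\ell}$ are even in the last coordinate of $S^d$. These entries are therefore orthonormal under the uniform probability measure on the hemisphere.

The RKHS of $k$ is the restriction of $H^s(\mathbb R^d)$ to $\mathcal X$. The RKHS of

$$k_*(x,x')=\sum_{m\ge0}(1+m)^{-2s}\sum_{\ell\le m}\langle Y_{m\ell}(x),Y_{m\ell}(x')\rangle$$

is the restriction of $H^s(S^d)$ to the hemisphere. Sobolev norms are locally equivalent under smooth changes of coordinates [23, Chapter 4]. Therefore

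$$c\,k_*\preceq k\preceq C\,k_*. \tag{6}$$

## Appendix E. Proof of Theorem 2

### E.1 The Spectrum of a Covering Kernel

Fix an integer $L\ge1$ and put $p=n_L$. For $L\le\ell<2L$, $i\le p$, $j\le n_\ell$ and $0\le u<L$, define

$$\varphi_{i\ell j}(z)=\sqrt{n_\ell}\,\rho_\ell(z)_{ij},\qquad y_{\ell ju}(x)=Y_{\ell+2u,\ell}(2x)_j\quad(\|x\|\le1/2).$$

By property 4 and Carathéodory's theorem, the $y_{\ell ju}$ are orthonormal under some finitely supported probability measure $\pi$ on the ball of radius $1/2$.

Call a probability measure $\mu$ on $O(d)$ *exact* if all entries of the matrices $\sqrt{n_\ell}\rho_\ell$, for $L\le\ell<2L$, are orthonormal under $\mu$. Haar measure is exact. By Carathéodory's theorem, so is some measure supported on at most $CL^{4d-6}$ points. Left translates of an exact measure are exact, because translation acts orthogonally on these functions.

For stationary sums, let $\mu$ be Haar measure. For the other classes, let $\mu$ be any exact measure supported on the arms. Let $E=\bigoplus_{L\le\ell<2L}\mathbb R^{n_\ell}$ and $M=\dim E\asymp L^{d-1}$. Identify the spans of the $\varphi_{i\ell j}$ and of the $y_{\ell ju}$ with

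$$H_Z=\mathbb R^p\otimes E,\qquad H_X=E\otimes\mathbb R^L.$$

By property 3, the function $(z,x)\mapsto Y_{\ell+2u,\ell}(2zx)_i$ corresponds to

$$\psi_{i\ell u}=e_i\otimes\Phi_\ell\otimes e_u,\qquad\text{where }\ \Phi_\ell=n_\ell^{-1/2}\sum_je_{\ell j}\otimes e_{\ell j}.$$

These vectors are orthonormal. Choose $i$ and $u$ uniformly, and independently choose $\ell$ with probability $n_\ell/M$. Then each of the following is flat:

$$\psi_{i\ell u}\in H_Z\otimes H_X,\qquad e_i\otimes\Phi_\ell\in H_Z\otimes E,\qquad\Phi_\ell\otimes e_u\in E\otimes H_X.$$

Let $S$ be the compression to $H_Z\otimes H_X$ of the integral operator of $\tilde k$ on $L^2(\mu\times\pi)$. Comparing spectral densities gives $k(x,x')\succeq c\,k(2x,2x')$. Together with (6) and $\tilde k\succeq\Gamma_{\rm rot}$, this yields

$$S\succeq\theta\sum_{i,\ell,u}\psi_{i\ell u}\psi_{i\ell u}^\top,\qquad\theta=cL^{-2s}. \tag{7}$$

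*General kernels.* By (7), $S$ is $(pL^2,\theta)$-spread.

*Products.* Here $S=A\otimes B$. By Lemma 2, it is $(pM^2L/16,\theta/2)$-spread.

*Sums.* Let $S'$ be the partial trace of $S$ over $\mathbb R^L$. It is separable on $H_Z\otimes E$. By (7),

$$S'\succeq L\theta\,(e_i\otimes\Phi_\ell)(e_i\otimes\Phi_\ell)^\top\quad\text{for all }i,\ell.$$

Lemma 3(b) shows that $\operatorname{tr}_ES'=\operatorname{tr}_{H_X}S$ is $(pM/4,L\theta/2)$-spread. By Lemma 3(a), so is $S$.

*Stationary sums.* Let $A$ be the integral operator of a task kernel $\kappa(z^{-1}z')$. Substituting $z'=zv$ and using property 3 gives

$$\langle\varphi_{i\ell j},A\varphi_{i'\ell'j'}\rangle=\mathbf 1_{i=i'}\mathbf 1_{\ell=\ell'}\int\kappa(v)\rho_\ell(v)_{jj'}\,dv.$$

If $\tilde k$ is an infinite sum, it converges uniformly on $O(d)\times\operatorname{supp}\pi$, because $|\kappa(v)|\le\kappa(I)$ in each term. Hence $\tilde k$ is continuous there, and $S=I_p\otimes S''$ with $S''$ separable on $E\otimes H_X$.

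By (7), $S''\succeq\theta(\Phi_\ell\otimes e_u)(\Phi_\ell\otimes e_u)^\top$. Lemma 3, applied to the second factor, shows that $S''$ is $(ML/4,\theta/2)$-spread. For $0\le b<p$,

$$t_{pa+b}(S)=(p-b)\,t_a(S'')+b\,t_{a+1}(S'').$$

It follows that $S$ is $(pML/4,\theta/2)$-spread.

In all four cases, $S$ is $(n,\eta)$-spread with $n\asymp L^{\alpha_1}$ and $\eta\asymp L^{-\alpha_2}$. Here $\alpha_1$ and $\alpha_2$ are the numerator and denominator of $q$ as written in Table 1. Set

$$L=\big\lceil T^{1/\max(\alpha_1,\alpha_2)}\big\rceil,\qquad r=\lfloor n/2\rfloor,\qquad\tau=n\eta/4.$$

For large $T$,

$$r\asymp T^{\min(q,1)},\qquad\tau\ge cr/T. \tag{8}$$

### E.2 Choice of Arms and Contexts

For part (a), let $Z$ be the union of $r+1$ disjoint left translates of the support of the finite exact measure above. Such translates exist because $O(d)$ is infinite. The set $Z$ does not depend on $\tilde k$. Since $(4d-6)/\alpha_1<4$, it has at most $T^5$ elements for large $T$.

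Call a pair *admissible* if it lies in $Z\times\operatorname{supp}\pi$ for part (a), or in $O(d)\times\operatorname{supp}\pi$ for part (b). We claim:

> Given at most $r$ pairs, consider the squared distance to the span of their feature vectors. Its supremum over admissible pairs with a new arm is at least $2\tau$.

For part (a), the given arms miss one of the translates, and we apply Lemma 4 to that translate. For part (b), we apply Lemma 4 with Haar measure. Removing finitely many arms does not change the supremum, by continuity.

Fix an arm $z_0$ and a context $x_0$ with $\|x_0\|=1$. Its feature vector $\phi_0$ is nonzero because $\tilde k\succeq\Gamma_{\rm rot}$. Consider admissible pairs $(z_1,x_1),\dots,(z_r,x_r)$ with $z_0,\dots,z_r$ distinct, and the Gram determinant of their feature vectors $\phi_0,\dots,\phi_r$. The supremum of this determinant is finite, and it is positive by the claim.

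Choose pairs that attain at least half the supremum. Replacing one pair multiplies the determinant by a ratio of squared distances. By the claim, each $\phi_i$ with $i\ge1$ therefore has squared distance at least $\tau$ from the span of the other $r$ vectors. So there are vectors $g_1,\dots,g_r$ with

$$\langle g_i,\phi_j\rangle=\mathbf 1_{i=j}\quad(0\le j\le r),\qquad\|g_i\|^2\le1/\tau. \tag{9}$$

For part (b), set $Z=\{z_0,\dots,z_r\}$. In every round, give arm $z_i$ the context $x_i$, and give every remaining arm the context $0$. Write $\phi_a$ for the resulting feature vector of arm $a$.

### E.3 A Perturbation That Is Hard to Detect

We adapt the construction of [10]. Let $v_a$ be the component of $\phi_a$ orthogonal to $\phi_0$, and work in the span of the $v_a$. Choose a distribution $\xi$ on the arms that maximizes $\log\det W$, where

$$W=T^{-1}I+\Sigma,\qquad\Sigma=\sum_a\xi_av_av_a^\top.$$

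Put $D=\operatorname{tr}(W^{-1}\Sigma)$. The first-order conditions give $v_a^\top W^{-1}v_a\le D$ for all $a$, with equality when $\xi_a>0$.

We show that $D\ge cr$. Let $U$ be the span of the eigenvectors of $\Sigma$ with eigenvalue at least $1/T$. Then $\dim U\le2D$, and $\operatorname{dist}^2(v_a,U)\le2D/T$ for all $a$.

Suppose $D\le r/4$. By (9), the matrix $[\langle g_i,P_{U^\perp}v_j\rangle]_{i,j=1}^r$ is the identity minus a matrix of rank at most $r/2$. Its nuclear norm is thus at least $r/2$. That norm is also at most the product of the Frobenius norms of its two factors, which is at most $\sqrt{r/\tau}\sqrt{2rD/T}$. Hence $D\ge T\tau/8$. By (8), $D\ge cr$ in either case.

Draw an arm $A\sim\xi$ and put $g_A^*=W^{-1}v_A/D$. Write $g_A^*(a)=\langle g_A^*,\phi_a\rangle$. The first-order conditions, Cauchy–Schwarz, and the inequalities $W\succeq\Sigma$ and $W\succeq T^{-1}I$ give, for every arm $a$,

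$$g_A^*(A)=1,\quad g_A^*(z_0)=0,\quad|g_A^*(a)|\le1,\quad\mathbb E_A\,g_A^*(a)^2\le\frac1D,\quad\|g_A^*\|^2\le\frac TD. \tag{10}$$

### E.4 Regret

Polynomials belong to the RKHS of $k$ on $\mathcal X$. Fix $b\in(0,1/4]$ with $b\|1\|_k\le1/4$. For a small constant $c_0>0$, put

$$\Delta=c_0\sqrt{r/T},\qquad f_0(z,x)=b+\Delta\|x\|^2,\qquad f_A=f_0+2\Delta g_A^*.$$

Since $r\le CT$ and $D\ge cr$, we can choose $c_0$ so that $f_0\in\frac12\mathcal F$, $\|f_A\|_{\tilde k}\le1$, and all mean rewards lie in $[b/2,1/2]$. We use Bernoulli rewards.

Under $f_0$, every arm other than $z_0$ has gap at least $3\Delta/4$. Under $f_A$, arm $z_0$ has gap at least $\Delta$.

Fix a policy, and let $\mathbb P_0$ and $\mathbb P_A$ be the laws of its history. The divergence between Bernoulli distributions with means $u$ and $v$ is at most $(u-v)^2/(v(1-v))$. The chain rule and (10) therefore give

$$\mathbb E_A\,\mathrm{KL}(\mathbb P_0\|\mathbb P_A)\le\frac{16T\Delta^2}{bD}\le\frac18,$$

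after decreasing $c_0$ if necessary. By Pinsker's inequality, some value of $A$ has total variation distance at most $1/4$.

Let $\mathcal E$ be the event that $z_0$ is played at least $T/2$ times. Then

$$\mathbb P_0(\mathcal E^c)+\mathbb P_A(\mathcal E)\ge3/4.$$

The regret is at least $\frac38T\Delta\,\mathbb P_0(\mathcal E^c)$ under $f_0$, and at least $\frac12T\Delta\,\mathbb P_A(\mathcal E)$ under $f_A$. One of these is at least $c\sqrt{rT}$. With (8), this proves (a) and (b).

For (c), note that $T\Delta^2=c_0^2r$ grows polynomially in $T$, while $\beta^2=O(\log T)$. For Algorithm 1 and large $T$, Lemma 1(b) gives $\mathbb P_A(\mathcal E)\le1/T$. Thus $\mathbb P_0(\mathcal E^c)\ge1/2$, and the regret under $f_0\in\mathcal F$ is at least $c\sqrt{rT}$. ∎

## Appendix F. Proof of Theorem 3

Multiplying a kernel by $C\ge1$ multiplies $\gamma_T$ by at most $C$. By (6), it therefore suffices to cover

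$$\sum_{m\ge0}(1+m)^{-2s}\sum_{\ell\le m}\Gamma_{m\ell},\qquad\Gamma_{m\ell}=\big\langle\rho_\ell(z)Y_{m\ell}(x),\,\rho_\ell(z')Y_{m\ell}(x')\big\rangle. \tag{11}$$

### F.1 General Kernels

The terms of (11) with $m\le L$ have total rank at most $CL^d$ and bounded diagonal. By property 2, the remaining terms have diagonal at most $CL^{d-2s}$. Apply (4) with $L=\lceil T^{1/(2s)}\rceil$.

### F.2 Stationary Sums

Apply (3) to the decomposition $\rho_\ell(z)y=\sum_jy_j\rho_\ell(z)e_j$. This gives

$$\Gamma_{m\ell}\preceq\Gamma'_{m\ell}:=n_\ell\sum_j\rho_\ell(z^{-1}z')_{jj}\,Y_{m\ell}(x)_j\,Y_{m\ell}(x')_j.$$

The kernel $\Gamma'_{m\ell}$ is a stationary sum. It has rank at most $n_\ell^2$ and diagonal $n_\ell\|Y_{m\ell}(x)\|^2$.

Replace each $\Gamma_{m\ell}$ in (11) by $\Gamma'_{m\ell}$. Since $s>d-1$, the terms with $m>L$ have diagonal at most

$$\sum_{m>L}(1+m)^{-2s}n_mJ_m\le CL^{2d-2-2s}. \tag{12}$$

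The other terms have total rank at most $CL^{2d-2}$ and bounded diagonal. Apply (4) with $L=\lceil T^{1/(2s)}\rceil$.

### F.3 Products

Define

$$\chi_\ell(z,z')=n_\ell\operatorname{tr}\rho_\ell(z^{-1}z'),\qquad\Xi_m(x,x')=\sum_{\ell\le m}\langle Y_{m\ell}(x),Y_{m\ell}(x')\rangle.$$

The product $\chi_\ell\Xi_m$ has rank at most $n_\ell^2J_m$ and constant diagonal $n_\ell^2J_m$. Expanding it into PSD terms shows that it covers $\Gamma'_{m\ell}$ when $\ell\le m$.

With $q=(3d-3)/(2s)<1$, put

$$a_\ell=(1+\ell)^{-(2d-3)/q},\quad b_m=(1+m)^{-d/q},\quad k_{\mathcal Z}=\sum_\ell a_\ell\chi_\ell,\quad k_{\mathcal X}=\sum_mb_m\Xi_m.$$

Both kernels are bounded. For $\ell\le m$ we have $a_\ell b_m\ge(1+m)^{-2s}$, so their product covers (11).

Apply (4), placing the terms with $Ta_\ell b_m\ge1$ in the finite rank part. For any $q'\in(q,1)$,

$$\gamma_T\le C\log T\sum_{\ell,m}n_\ell^2J_m\min(1,Ta_\ell b_m)\le CT^{q'}\log T\,\Big(\sum_\ell n_\ell^2a_\ell^{q'}\Big)\Big(\sum_mJ_mb_m^{q'}\Big).$$

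Both series converge. Taking $q'<q+\varepsilon$ completes part (a).

### F.4 Sums

Fix $\delta\in(\delta_d,\delta_d+\varepsilon/2)$. Fix also a base $b$ and a bilinear algorithm with at most $b^{2d-4+\delta}$ multiplications, as in the definition of $\delta_d$.

Given $L\ge2$, take the least $t$ with $b^t\ge L+1$ and $b^{t(d-2)}\ge n_L$. Then $b^t\le CL$. After padding with zeros, the $t$-th Kronecker power of the algorithm multiplies an $n_\ell\times n_\ell$ matrix by an $n_\ell\times(L+1-\ell)$ matrix, for every $\ell\le L$. It uses $R\le CL^{2d-4+\delta}$ multiplications. Its forms $u_i,v_i$ and matrices $W_i$ have norms at most $C^t\le L^C$.

Let $B_\ell(x)$ be the matrix with columns $(1+m)^{-s}Y_{m\ell}(x)$ for $\ell\le m\le L$. The terms of (11) with this $\ell$ and with $m\le L$ have the feature map

$$\rho_\ell(z)B_\ell(x)=\sum_{i=1}^Ru_i(\rho_\ell(z))\,v_i(B_\ell(x))\,W_i.$$

By (3), they are covered by

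$$R\sum_{i=1}^R\|W_i\|_F^2\;u_i(\rho_\ell(z))\,u_i(\rho_\ell(z'))\;v_i(B_\ell(x))\,v_i(B_\ell(x')).$$

This is a sum of $R$ product kernels, each of rank at most one. Summing over $\ell\le L$ gives a kernel of rank at most $CL^{2d-3+\delta}$. Its diagonal is at most $L^C$, because $\|\rho_\ell(z)\|_F^2=n_\ell$ and $\|B_\ell(x)\|_F\le C$.

Cover the terms with $m>L$ as in F.2. By (4) and (12), the resulting sum kernel satisfies

$$\gamma_T\le CL^{2d-3+\delta}\log(TL)+CTL^{2d-2-2s}.$$

Taking $L=\lceil T^{1/(2s-1+\delta)}\rceil$ gives $\gamma_T\le CT^{(2d-3+\delta)/(2s-1+\delta)}\log T$. The exponent has derivative less than 1 in $\delta$, so this proves part (b). ∎
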